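# Model-Based RL with Arbitrary Planners: The Empirical Model Is Provably Suboptimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-based reinforcement learning (RL) with a generative model, in which a learner estimates the transition kernel and hands the estimate to a planner. For Markov decision processes (MDPs) and zero-sum games, planning in the empirical model needs only $\tilde O(H^3/\epsilon^2)$ samples per state-action pair, where $H$ is the effective horizon and $\epsilon$ is the accuracy. The same rate has been claimed for general-sum Markov games. We show that the true rate of the empirical model in these games is $\tilde\Theta(SH^3/\epsilon^2)$, where $S$ is the number of states. The lower bound holds for two players with two actions each, even when the empirical game has a *unique* stationary equilibrium.

We then remove the factor $S$ for *every* planner at once by changing the model. A deterministic procedure, which calls the planner as a black box, finds a model in which the planner's own value functions obey Bernstein's inequality up to logarithmic factors. It needs no continuity, contraction or covering-number assumption. This restores the single-agent rate for stationary equilibria. It gives the same rate for MDPs with many constraints and for sequences of adaptively chosen rewards.

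## 1 Introduction

The simplest approach to model-based RL is to estimate each transition probability by its empirical frequency, and then to plan as though the estimate were exact. This is called the *plug-in* approach, or certainty equivalence. It separates statistics from computation, so any existing planner can be used.

Its analysis must bound $(\widehat P-P)\widehat V$, where the value function $\widehat V$ is computed from the same samples as the empirical kernel $\widehat P$. A bound that is uniform over all value functions costs a factor $S$ in the sample size. For MDPs, this factor is removed by a leave-one-out argument [2]. The samples of one state-action pair affect the optimal value function through one scalar, in a Lipschitz manner, and a small net covers that scalar. Variants handle zero-sum games [4, 5] and MDPs with one constraint [6].

Each variant relies on a stability property of its particular planning problem. General-sum games have no evident property of this kind: a tiny change in one player's incentives can flip her action and greatly change another player's value. Nevertheless, the single-agent rate has been claimed for the plug-in approach in these games [7]. We therefore ask:

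> *Is the empirical model sample-optimal when the planner is unstable? If it is not, is there another model that is?*

**Contribution.** We answer both questions up to logarithmic factors.

- We show that the plug-in approach needs $\tilde\Theta(SH^3/\epsilon^2)$ samples per state-action pair in general-sum games. In our two-player example the empirical equilibrium is unique, so no selection rule helps. In a second, turn-based example with more players, every equilibrium computed to a polynomially small tolerance fails.
- We construct a different model that works with an arbitrary planner. The value functions that the planner computes in this model satisfy Bernstein's inequality, up to logarithms, as if they had been fixed before sampling.
- We deduce that $\tilde O(H^3/\epsilon^2)$ samples per pair suffice for general-sum games, so the empirical model is suboptimal by a factor $\tilde\Theta(S)$. The same theorem covers many constraints and many adaptively chosen rewards, with logarithmic dependence on their number.

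### 1.1 Related Work

The plug-in approach is minimax optimal for MDPs [1, 2, 3]; see [1, 8] for the lower bound. Table 1 lists extensions. For several constraints, the model-based analysis of [9] pays an additional factor $S$. In episodic MDPs, handling all reward functions costs a factor $S$ more than handling a few fixed ones [10, 11]. Adaptively chosen rewards lie between these two cases.

**Table 1.** Samples per state-action pair. Some earlier results restrict $\epsilon$ or perturb the rewards.

| Problem | Model | Samples |
|---|---|---|
| MDP [2, 3] | Empirical | $\tilde O(H^3/\epsilon^2)$ |
| Zero-sum game, smooth planner [4] | Empirical | $\tilde O(H^3/\epsilon^2)$ |
| One constraint, $\epsilon$ violation allowed [6] | Empirical | $\tilde O(H^3/\epsilon^2)$ |
| **General-sum game (Theorem 1)** | Empirical | $\tilde\Theta(SH^3/\epsilon^2)$ |
| **General-sum game, many constraints, or adaptive rewards (Corollary 1)** | Algorithm 1 | $\tilde O(H^3/\epsilon^2)$ |

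Our algorithm uses two ideas from adaptive data analysis. One is to maintain a synthetic distribution by multiplicative updates [14]. The other is to bound overfitting by the description length of a transcript [12, 13]. The resulting classical bound for finite domains scales as $\epsilon^{-3}$ [15], which is necessary for mechanisms that are also accurate on their whole sample [17]. The additive-error problem has recently been revisited in [18], and we claim no priority for it. Variance-dependent errors were obtained in [16], at a cost polynomial in the number of queries. Here we need variance-dependent errors at polylogarithmic cost, attained by a single distribution.

Our potential function is a capped version of the variational divergence formula in [19]. Our lower bound makes an equilibrium carry out two familiar attacks on a sample: selecting signs that correlate with its noise [13], and reading it from the low-order bits of an empirical mean. Simulating arithmetic by games goes back to PPAD-hardness reductions [20, 21].

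## 2 Problem Formulation

A discounted Markov game has a state space $\mathcal S$ of size $S\ge2$, a finite set of players, and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. In each state, each player has a finite nonempty action set. We call a pair $z=(s,a)$ of a state and a joint action a *row*, and let $Z$ be the number of rows.

At row $z$, player $i$ receives a known reward $r_i(z)\in[-1,1]$. The next state is drawn from an unknown distribution $P_z$. A game is *turn-based* if at most one player has a choice in each state. An MDP is a game with one player.

For a measure $\mu$ and a function $f$ on $\mathcal S$, we write $\mu f=\sum_s\mu(s)f(s)$. We write $\mathrm{Var}_z(f)$ for the variance of $f$ under the true $P_z$.

**Performance Metric.** A stationary profile $\pi$ gives each player an independent mixed action in each state. Let $V_i^\pi(s)$ be the expected discounted reward of player $i$ from $s$. Let $V_i^{\dagger,\pi}(s)$ be the most she can obtain by deviating alone; a stationary deviation attains it. We call $\pi$ an *$\epsilon$-equilibrium* if
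$$V_i^{\dagger,\pi}(s)-V_i^\pi(s)\le\epsilon\qquad\text{for all }i,s.$$
An *equilibrium* is a $0$-equilibrium, also called a Markov perfect equilibrium. One always exists [22].

**Models and Planners.** The learner receives $N\ge4$ independent samples from each $P_z$. A *model* is a collection $\widetilde P=(\widetilde P_z)_z$ of distributions on $\mathcal S$. The empirical model is $\widehat P$, and the *empirical game* is the game with kernel $\widehat P$.

**Definition 1.** A model $\widetilde P$ is *$\kappa$-accurate* for $V:\mathcal S\to\mathbb R$ if, for every row $z$,
$$|\widetilde P_zV-P_zV|\le\sqrt{\kappa\,\mathrm{Var}_z(V)}+\kappa\|V\|_\infty .$$

For a *fixed* $V$, Bernstein's inequality shows that $\widehat P$ is $O(\log(Z/\delta)/N)$-accurate with probability $1-\delta$.

**Definition 2.** A *planner* receives a model and returns a solution, together with between $1$ and $m$ functions $\mathcal S\to\mathbb R$, which we call its value functions. It is then told whether the solution is accepted. It may remember earlier calls and use random coins that are independent of the samples. It has no other access to the samples.

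We run the planner until $k$ solutions have been accepted. A single planning problem corresponds to $k=1$.

## 3 Our Approach

Set
$$J=\lceil\log_2N\rceil+1,\quad M=\lfloor N/J\rfloor,\quad \Gamma=2\log(2MS),$$
$$K=2mSZJ(ZN+k),\quad L=\log(4ZJK/\delta),\quad \tau^2=288\,J\Gamma L/M .$$
From the samples of each row, form $J$ disjoint folds of size $M$. Let $P_z^1,\dots,P_z^J$ be their empirical distributions, and let $P_z^0$ be the zero measure.

For each row $z$ and *level* $j\in\{1,\dots,J\}$, we maintain a function $G_{z,j}:\mathcal S\to\mathbb R$. With pointwise operations, define
$$w_{z,j}=\min\{e^{G_{z,j}},e^{1/J}\},\qquad \nu_{z,j}=\frac{e^{G_{z,j}}}{MS},\qquad Q_z=\sum_{j=1}^J\nu_{z,j}\prod_{i>j}w_{z,i},\qquad \widetilde P_z=\frac{Q_z}{Q_z(\mathcal S)}. \tag{1}$$
Here $\nu_{z,j}$ and $Q_z$ are regarded as measures.

The *threshold sets* of a function $V$ are the nonempty sets of the form $\{V\ge t\}$ or $\{V\le t\}$. There are at most $2S$ of them, and $\mathcal S$ is one of them.

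**Algorithm 1: Model Correction for an Arbitrary Planner**

1. Initialize $G_{z,j}=0$ for all $z,j$.
2. Form $\widetilde P$ by (1) and call the planner on it.
3. In a fixed order, run the following *test* for each row $z$, each level $j$, and each threshold set $B$ of a returned value function.
   - Compute
   $$f=e^{-1}\mathbf 1_B\prod_{i>j}w_{z,i},\qquad u=P_z^jf,\qquad v=P_z^{j-1}(w_{z,j}f)+\nu_{z,j}f .$$
   - The test passes if $|\sqrt u-\sqrt v|\le\tau$.
   - If it fails, let $\eta$ have the sign of $u-v$, and let $|\eta|$ be the largest integer power of $2$ not exceeding $\frac{|u-v|}{2(u+v)}$. Update $G_{z,j}\leftarrow G_{z,j}+\eta f$, reject the solution, and go to Step 2.
4. If all tests pass, accept the solution. Stop after $k$ acceptances, and otherwise go to Step 2.

**A Chain of Corrections.** Level 1 fits the first fold. Level $j$ describes fold $j$ as a reweighting $w_{z,j}$ of fold $j-1$, plus some explicit mass $\nu_{z,j}$. The cap on the weights keeps every test function $f$ in $[0,1]$. The explicit mass accounts for regions where fold $j$ is much heavier than fold $j-1$.

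**Why Several Folds?** Fitting one fold may take so many updates that the planner learns to overfit it. Level 2 detects and corrects this overfitting, but its updates reveal something about the second fold. The threshold $\tau$ is chosen so that causing an update requires several times more information than an update reveals. The number of updates therefore halves from each level to the next, and the last fold never influences the run.

**Space and Time Complexities.** The algorithm stores $O(ZJS)$ numbers besides the planner's output. It always stops within $ZN+k$ planner calls, and the tests after each call take $O(mS^2ZJ)$ arithmetic operations. For MDPs and constrained MDPs, planning reduces to linear programming. For general-sum games it is PPAD-hard [20, 21], so we treat the planner as an oracle, as the plug-in approach does.

## 4 Analysis

### 4.1 Main Results

Our first theorem determines the sample complexity of the empirical model.

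**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $\gamma\in[1/2,1)$, $0<\epsilon\le cH$ and $N\ge CH$.

**(a)** Suppose $S\ge C$ and $N\le cSH^3/\epsilon^2$, and put $\epsilon_{\rm opt}=\epsilon^2/(NH^3)$. There is a turn-based game with $S$ states, at most $S$ players and at most two actions per state for which, with probability at least $0.9$, no $\epsilon_{\rm opt}$-equilibrium of the empirical game is an $\epsilon$-equilibrium of the true game.

**(b)** Suppose $S\ge C\log N$ and $N\log N\le cSH^3/\epsilon^2$. There is a two-player game with $S$ states and at most two actions per player for which, with probability at least $0.9$, the empirical game has exactly one equilibrium, and it is not an $\epsilon$-equilibrium of the true game.

**(c)** Suppose $N\ge CH^3(S\log N+\log(Z/\delta))/\epsilon^2$. In every game, with probability at least $1-\delta$, every $(\epsilon/2)$-equilibrium of the empirical game is an $\epsilon$-equilibrium of the true game.

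**Comparison with [7].** Theorems 2 and 3 of [7], in the arXiv numbering, state that every empirical equilibrium is accurate once $N$ is logarithmic in $S$, when the other parameters are fixed. Part (b), with fixed $\gamma,\epsilon$ and large $S$, shows that these statements cannot hold. Remark 2 adapts the example to their convention of state-independent action sets. Their deterministic robustness theorem is not affected.

**Remark 1.** The game in (b) uses exponentially small rewards, and the claim concerns exact planning. Part (a) has neither restriction but uses more players. In particular, (a) covers planners that perturb the rewards or add an entropy bonus by at most $\epsilon_{\rm opt}/(2H)$ per step. Both games depend on $N$.

Our second theorem shows that the loss can always be avoided.

**Theorem 2.** Fix $\delta\in(0,1)$ and any planner. Algorithm 1 makes at most $ZN+k$ planner calls. With probability at least $1-\delta$, whenever a solution is accepted, the current model is $(\iota/N)$-accurate for every value function returned with it, where
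$$\iota=O\big(\log^6N\cdot\log(SN)\cdot\log(SZNmk/\delta)\big).$$

The bound is linear in $\log(mk/\delta)$, just like a union bound over $mk$ functions fixed in advance.

**Corollary 1.** Let $\epsilon\in(0,H]$ and $N\ge900\,\iota H^3/\epsilon^2$. With a suitable planner, Algorithm 1 solves each of the following problems with probability at least $1-\delta$.

1. *General-sum games* ($m=2I$, $k=1$). It finds an $\epsilon$-equilibrium of an $I$-player game, using any procedure that computes $(\epsilon/2)$-equilibria of known games.
2. *Many constraints* ($m=I+2$, $k=1$). Consider an MDP with rewards $r_0,\dots,r_I$ and the feasible problem of maximizing $V_0^\pi(s_1)$ subject to $V_i^\pi(s_1)\ge b_i$ for $1\le i\le I$. It finds a stationary policy that is $\epsilon$-optimal and violates each constraint by at most $\epsilon$. Strict feasibility is not required.
3. *Adaptive rewards* ($m=1$). It finds an $\epsilon$-optimal policy for each of $k$ reward functions in an MDP, where each reward may be chosen after seeing all earlier models and policies.

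The total sample size is $\tilde O(ZH^3/\epsilon^2)$. As a function of $Z$, $H$ and $\epsilon$, this is optimal up to logarithms, since each problem includes ordinary MDPs [1, 8].

### 4.2 Outline of the Proof

**Step 1: From accuracy to values.** All our upper bounds use the following form of the total-variance argument of [1]. It needs accuracy for only one function, and it then controls every policy for which that function satisfies a Bellman inequality.

**Lemma 1.** Let $|r|\le1$, $\|V\|_\infty\le H$ and $\epsilon\in(0,H]$. Let $\widetilde P$ be $\kappa$-accurate for $V$, with $\kappa\le\epsilon^2/(900H^3)$. Suppose a stationary $\pi$ satisfies
$$V(s)\ge\sum_a\pi(a|s)\big[r(s,a)+\gamma\widetilde P_{s,a}V\big]\quad\text{for all }s. \tag{2}$$
Then its true value for the reward $r$ satisfies $V^\pi\le V+\epsilon/4$. If (2) is an equality, then $\|V^\pi-V\|_\infty\le\epsilon/4$.

**Step 2: An equilibrium that overfits.** Both hard games have one random row, at a state $q$. This row moves to each of $2n$ *targets* $t_1^\pm,\dots,t_n^\pm$ with probability $1/(2nH)$. With the remaining probability $\gamma$, it moves to one other state. Let $\Delta_i$ be the number of samples equal to $t_i^+$ minus the number equal to $t_i^-$, and put
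$$D=\sum_{i=1}^n\max\{-\Delta_i,0\}.$$

**Lemma 2.** If $n\ge640$ and $N\ge640H$, then with probability at least $0.9$,
$$HD/N\ge\tfrac18\min\big\{1,\sqrt{nH/N}\big\}.$$

One player, the *victim*, decides whether to visit $q$. The others, the *readers*, have incentives that depend on the signs of the $\Delta_i$. When $\Delta_i<0$, their best responses make $t_i^+$ good for the victim and $t_i^-$ equally bad. These effects cancel under $P$. Under $\widehat P$, they create a loss of order $HD/N$ per visit, so the victim avoids a profitable state.

In part (a), each pair of targets has its own reader. In part (b), one reader's value at $q$ encodes all the $\Delta_i$, and the game decodes it bit by bit. The decoder uses only deterministic transitions, so sampling does not disturb it.

**Step 3: The last fold stays fresh.** Fix a row and drop its index. Define
$$\psi(g)=\int_0^g\min\{e^x,e^{1/J}\}\,dx,\qquad \Phi_j(G)=P^jG-P^{j-1}\psi(G)-\frac1{MS}\sum_se^{G(s)} .$$
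Let $T_j$ be the total number of updates of $G_j$.

**Lemma 3.** The following hold for every sample and every planner.

1. Each update of $G_j$ increases $\Phi_j(G_j)$ by at least $\tau^2/8$.
2. We have $G_j\le\Gamma$ throughout, and $T_j<M$.
3. At an acceptance, every threshold set $B$ of a returned function satisfies $\big|\sqrt{\widetilde P(B)}-\sqrt{P^J(B)}\big|\le2\sqrt e\,J\tau$.

**Lemma 4.** Suppose $\tau\le1$. With probability at least $1-2ZJe^{-L}$, every row satisfies $T_j\le T_{j-1}/2$ for $2\le j\le J$. In particular, $T_J=0$.

On this event, the run coincides with one that never reads the row's last fold. Ordinary concentration then applies to that fold. Integrating over threshold sets gives Theorem 2.

## 5 Conclusion and Future Work

Planning in the empirical model loses a factor $\tilde\Theta(S)$ in general-sum Markov games, even with two players and a unique equilibrium. A model that is corrected against the planner's own value functions avoids this loss for every planner.

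We have not optimized the logarithmic factors or the number of planner calls. We do not know whether, with two players, *every* polynomially accurate equilibrium of the empirical game can fail. Extending Theorem 2 to online exploration and to function approximation is also left open.

## References

[1] M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[2] A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

[3] G. Li, Y. Wei, Y. Chi, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 2024.

[4] K. Zhang, S. Kakade, T. Başar, L. F. Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. *NeurIPS*, 2020.

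[5] Q. Cui, L. F. Yang. Minimax sample complexity for turn-based stochastic game. *UAI*, 2021.

[6] S. Vaswani, L. F. Yang, C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. *NeurIPS*, 2022.

[7] J. Subramanian, A. Sinha, A. Mahajan. Robustness and sample complexity of model-based MARL for general-sum Markov games. *Dynamic Games and Applications*, 2023. arXiv:2110.02355.

[8] A. Sidford, M. Wang, X. Wu, L. F. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.

[9] A. HasanzadeZonuzy, D. Kalathil, S. Shakkottai. Model-based reinforcement learning for infinite-horizon discounted constrained Markov decision processes. *IJCAI*, 2021.

[10] C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.

[11] G. Li, Y. Yan, Y. Chen, J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. *COLT*, 2024.

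[12] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

[13] A. Blum, M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.

[14] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

[15] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

[16] V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. *COLT*, 2018.

[17] X. Lyu, K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396.

[18] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.

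[19] X. Nguyen, M. J. Wainwright, M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 2010.

[20] C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 2009.

[21] C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. *COLT*, 2023.

[22] A. M. Fink. Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University*, 1964.

[23] E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.

[24] T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006.

---

**Organization of Appendix.** Appendix A records standard inequalities, and Appendix B proves Lemma 1. Appendix C proves Lemma 2 and Theorem 1. Appendix D proves Lemmas 3 and 4 and Theorem 2. Appendix E proves Corollary 1.

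## A Preliminary Results

For distributions $p',p$, we have $\mathrm{KL}(p'\|p)\ge\sum_s(\sqrt{p'(s)}-\sqrt{p(s)})^2$. Let $\hat p$ be the empirical distribution of $n$ samples from $p$. The Chernoff bound in relative-entropy form then gives, for a fixed set $B$,
$$\Pr\Big(\big|\sqrt{\hat p(B)}-\sqrt{p(B)}\big|>t\Big)\le2e^{-nt^2}. \tag{3}$$
The method of types [24] gives
$$\Pr\Big(\sum_s\big(\sqrt{\hat p(s)}-\sqrt{p(s)}\big)^2>t^2\Big)\le(n+1)^Se^{-nt^2}. \tag{4}$$

We also use the one-step deviation principle. In an $\epsilon$-equilibrium, a player gains at most $\epsilon$ by changing only her first action. In an exact equilibrium, the actions at each state form a Nash equilibrium of the stage game defined by the continuation values.

## B Proof of Lemma 1

Put $e_z=\sqrt{\kappa\mathrm{Var}_z(V)}+\kappa H$. Let $r^\pi,P^\pi,e^\pi$ denote averages over $a\sim\pi(\cdot|s)$. By (2),
$$V\ge r^\pi+\gamma P^\pi V-e^\pi. \tag{5}$$
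Fix $s_0$, and let $z_t=(s_t,a_t)$ be the trajectory of $\pi$ under $P$. Define
$$E=\sum_{t\ge0}\gamma^t\,\mathbb E\,e_{z_t},\qquad \Sigma=\sum_{t\ge0}\gamma^t\,\mathbb E\,\mathrm{Var}_{z_t}(V).$$
Iterating (5) gives $V^\pi(s_0)\le V(s_0)+E$.

Let $W=H-V$, which takes values in $[0,2H]$. By (5), $W\le2+P^\pi W+e^\pi$, so $W^2-(P^\pi W)^2\le4H(2+e^\pi)$. Jensen's inequality yields
$$\sum_a\pi(a|s)\mathrm{Var}_{s,a}(V)\le\big(P^\pi W^2-(P^\pi W)^2\big)(s)\le\big(P^\pi W^2-W^2\big)(s)+4H\big(2+e^\pi(s)\big).$$
Moreover,
$$\sum_{t\ge0}\gamma^t\,\mathbb E\big[W(s_{t+1})^2-W(s_t)^2\big]\le\sum_{t\ge1}(\gamma^{t-1}-\gamma^t)\,4H^2=4H^2 .$$
Hence $\Sigma\le12H^2+4HE$. By Cauchy–Schwarz and AM–GM,
$$E\le\sqrt{\kappa H\Sigma}+\kappa H^2\le\sqrt{12\kappa H^3}+E/2+3\kappa H^2 .$$
Thus $E\le7\sqrt{\kappa H^3}+6\kappa H^2\le\epsilon/4$. If (2) is an equality, apply this also to $(-r,-V)$. ∎

## C Proof of Theorem 1

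### C.1 Proof of Lemma 2

Put $\mu=N/H$ and $x=\mu/n$. Each $\Delta_i$ is a sum of $N$ independent symmetric variables in $\{-1,0,1\}$, with $\mathbb E\Delta_i^2=x$ and $\mathbb E\Delta_i^4\le x+3x^2$. By Hölder's inequality,
$$\mathbb E|\Delta_i|\ge\frac{(\mathbb E\Delta_i^2)^{3/2}}{(\mathbb E\Delta_i^4)^{1/2}}\ge\frac{x}{\sqrt{1+3x}}\ge\tfrac12\min\{x,\sqrt x\}.$$
By symmetry, $\mathbb ED\ge\frac14\min\{\mu,\sqrt{n\mu}\}$.

Deleting one sample changes $D$ by at most $1$, and only if that sample is a target. The Efron–Stein inequality therefore gives $\mathrm{Var}(D)\le\mu$. By Chebyshev's inequality,
$$\Pr(D<\mathbb ED/2)\le64/\min\{\mu,n\}\le0.1 .$$
Dividing $\mathbb ED/2$ by $\mu$ proves the claim. ∎

**Common parts of the two games.** Put $\omega=640\epsilon/H$. We take $n$ as large as the number of states allows, and pad with unreachable absorbing states. This gives $n=\Theta(S)$ in (a) and $n=\Theta(S/\log N)$ in (b). For suitable $c,C$, we have $\omega\le1$, and Lemma 2 shows that with probability at least $0.9$,
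$$HD/N\ge96\,\omega. \tag{6}$$
We assume (6) in Sections C.2 and C.3.

Rewards are zero unless specified, and $V$ denotes the victim's value. There are absorbing states $\bot,\oplus,\ominus$, in which the victim receives $0,+1,-1$ per step, respectively. At a *gate* state $g$, the victim either *exits* to $\bot$, or *enters* $q$ and receives $\omega$. Let $\chi$ be his probability of entering.

Nobody has a choice at $q$. All other transitions are deterministic, so they are exact in the empirical game.

### C.2 Proof of Part (a)

There are $n$ readers and $2n+5$ states. The non-target successor of $q$ is $g$. At $q$, every reader receives $\gamma/(2N)$. At $t_i^\pm$, reader $i$ receives $\pm1$ and either *returns* to $q$ or *leaves*. Leaving leads from $t_i^+$ to $\oplus$, and from $t_i^-$ to $\ominus$. Let $p_i^\pm$ be her probability of leaving.

For any distribution $R$ at the random row, put
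$$\rho=\gamma^2\Big(R(g)\chi+\sum_{i,\pm}R(t_i^\pm)(1-p_i^\pm)\Big)\in[0,1).$$
Two steps of the Bellman equation give
$$(1-\rho)V(q)=\gamma R(g)\chi\omega+\gamma^2H\sum_i\big(R(t_i^+)p_i^+-R(t_i^-)p_i^-\big). \tag{7}$$

**The empirical game.** Consider an $\epsilon_{\rm opt}$-equilibrium. The value $U_i$ of reader $i$ satisfies
$$(1-\rho)U_i(q)=\gamma(\Delta_i+\tfrac12)/N.$$
Her advantage from returning is $\gamma U_i(q)$. It has the sign of $\Delta_i+\frac12$ and magnitude at least $1/(8N)$. Therefore
$$\big|p_i^\pm-\mathbf 1\{\Delta_i<0\}\big|\le8N\epsilon_{\rm opt}\le\omega/(2H). \tag{8}$$
By (6) and (8), the right side of (7) is at most $\omega-95\omega/4$, so $V(q)\le-4\omega$. Entering is then worth $\omega+\gamma V(q)\le-\omega$, whereas exiting is worth $0$. Hence $\chi\le\epsilon_{\rm opt}/\omega\le\epsilon/H$.

**The true game.** Under the same profile, $V(g)\le\chi H\le\epsilon$. Let the victim deviate to $\chi=1$. Then $\rho\ge\gamma^3$, so $1-\rho\le3/H$. The two targets of each pair are equally likely, so (7) and (8) give
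$$(1-\rho)V(q)\ge\gamma^2\omega/2\ge\omega/8 .$$
The deviation earns at least $\gamma V(q)\ge\omega H/48>13\epsilon$ from $g$, a gain of more than $\epsilon$. ∎

### C.3 Proof of Part (b)

There is now one reader, whose value is $U$. We first build a state that averages the two players' continuation values with *different* weights.

**Definition 3.** Let $\theta\in[0,1]$, $p\in(0,1)$ and $|h|\le1/(8H)$. At a state $\mathrm{Relay}(s',s'';\theta,p,h)$, the reader selects the next state and the victim simultaneously selects $a\in\{-1,1\}$. The rewards are as follows.

| Next state | Reader | Victim |
|---|---|---|
| $s'$ | $h+(1-\theta)a/2$ | $-(1-p)a$ |
| $s''$ | $h-\theta a/2$ | $pa$ |

**Lemma 5.** Suppose the reader's rewards outside relays have magnitude at most $1/(8H)$. In every equilibrium, at every relay $s$, the reader selects $s'$ with probability $p$, the victim's mean action is $-2\gamma(U(s')-U(s''))$, and
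$$U(s)=h+\gamma\big(\theta U(s')+(1-\theta)U(s'')\big),\qquad V(s)=\gamma\big(pV(s')+(1-p)V(s'')\big). \tag{9}$$
The identity for $V$ holds for every profile in which the reader selects $s'$ with probability $p$.

*Proof.* Let $x$ be the probability of $s'$, let $\bar a$ be the victim's mean action, and put $d=\gamma(U(s')-U(s''))$. The reader's advantage from $s'$ is $d+\bar a/2$. The victim's expected reward from $a$ is $a(p-x)$, and his action does not affect the transition. This proves the last claim. In an equilibrium there are three cases.

- If $x>p$, then $\bar a=-1$ and $s'$ is a best response. So $d\ge1/2$ and $U(s)-h=\gamma U(s')-(1-\theta)/2$.
- If $x<p$, then $\bar a=1$ and $s''$ is a best response. So $d\le-1/2$ and $U(s)-h=\gamma U(s'')-\theta/2$.
- If $x=p$, the reader is indifferent, so $\bar a=-2d$. Averaging her two equal payoffs with weights $\theta$ and $1-\theta$ gives the identity for $U$.

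In each case, $U(s)-h$ lies between $\gamma U(s')$ and $\gamma U(s'')$. Consequently $|U(s)|\le1/(8H)+\gamma\|U\|_\infty$ at every relay, and the same holds at all other states. Thus $\|U\|_\infty\le1/8$ and $|d|\le1/4$, which excludes the first two cases. ∎

**Encoding the sample.** Put $\ell=\lceil\log_2(N+1)\rceil+1$. Then $\Delta_i+2^{\ell-1}$ is an $\ell$-bit integer whose leading bit is $1$ exactly when $\Delta_i\ge0$. Concatenate these integers into the binary fraction
$$X=\sum_{i=1}^n(\Delta_i+2^{\ell-1})2^{-i\ell}.$$
Let $\sigma_j=+1$ if the $j$-th bit of $X$ is $1$, and let $\sigma_j=-1$ otherwise. Put $X_j=\sum_{t=j}^{n\ell}\sigma_t2^{-t-1}$. Then
$$\operatorname{sign}(X_j)=\sigma_j,\qquad X_{j+1}=X_j-\sigma_j2^{-j-1},\qquad X_1=o+\sum_i\Delta_i2^{-i\ell}, \tag{10}$$
where $o=\sum_{i=2}^n2^{\ell-1-i\ell}+2^{-n\ell-1}\in(0,1)$ does not depend on the sample. With $j(i)=(i-1)\ell+1$, we have $\sigma_{j(i)}=-1$ exactly when $\Delta_i<0$.

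**The game.** Put $\zeta=\omega/32$ and $\lambda_j=(\gamma/2)^{j-1}\gamma^2/(8HN)$. The states around the random row are:

- $g'=\mathrm{Relay}(g,\bot;0,\gamma,0)$, which is the non-target successor of $q$;
- $t_i^\pm=\mathrm{Relay}\big(e_i^\pm,\bot;0,\tfrac12,\pm2^{-i\ell}/(8H)\big)$;
- $e_i^+$, where the reader chooses between $x_{j(i)}$ and $\oplus$;
- $e_i^-$, where the reader chooses between $x_{j(i)}$ and $\ominus$.

The decoder starts at $x_1=\mathrm{Relay}(q,\bot;1,\zeta/(2H),\lambda_1o)$. For $1\le j<n\ell$, it has four more states:

- $c_j$, where the reader moves to $x_j$, paying the victim $\zeta$, or to $\bot$, paying him $-\zeta$ (her own reward is zero);
- $d_j=\mathrm{Relay}(c_j,\bot;0,\tfrac14,0)$;
- $y_j$, where the victim moves to $d_j$, with reader's reward $-\lambda_j2^{-j-1}$, or to $\bot$, with reader's reward $+\lambda_j2^{-j-1}$;
- $x_{j+1}=\mathrm{Relay}(x_j,y_j;\tfrac12,\tfrac12,0)$.

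There are $4n(\ell+1)+3$ states. All rewards lie in $[-1,1]$, and Lemma 5 applies.

**The decoder has little value for the victim.** Take any distribution at the random row, and any profile in which the reader uses the prescribed probability at every relay. We claim that
$$|V(x_j)|\le\zeta/2\quad\text{for all }j. \tag{11}$$
For $j=1$, this follows from $|V(q)|\le H$. If it holds for $j$, then $|V(c_j)|\le3\zeta/2$. Hence $|V(d_j)|$ and $|V(y_j)|$ are at most $\zeta/2$, and the claim holds for $j+1$.

**The empirical game.** Consider any equilibrium. By (9), $U(g')=0$ and $U(t_i^\pm)=\pm2^{-i\ell}/(8H)$, whatever happens elsewhere. Thus
$$U(q)=\frac{\gamma}{8HN}\sum_i\Delta_i2^{-i\ell},\qquad U(x_1)=\lambda_1X_1 .$$

Suppose $U(x_j)=\lambda_jX_j$. At $c_j$, the reader strictly prefers $x_j$ if $\sigma_j=1$, and strictly prefers $\bot$ otherwise. By (11), $V(c_j)$ is nonzero with sign $\sigma_j$, and so is $V(d_j)$. The victim's choice at $y_j$ is therefore strict. Since $U(d_j)=0$, it gives $U(y_j)=-\sigma_j\lambda_j2^{-j-1}$. By (9) and (10), $U(x_{j+1})=\lambda_{j+1}X_{j+1}$. By induction, this identity holds throughout the decoder.

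The reader's choices at $e_i^\pm$ are consequently strict, and she selects the absorbing state exactly when $\Delta_i<0$. By (9) and (11),
$$\Big|V(t_i^\pm)\mp\tfrac12\gamma^2H\,\mathbf 1\{\Delta_i<0\}\Big|\le\zeta. \tag{12}$$
With the reader's strategy fixed, (12) remains valid for any $\chi$ and any distribution $R$ at the random row. The Bellman equations at $q$, $g'$ and $g$ give
$$\big(1-\gamma^4R(g')\chi\big)V(q)=\gamma^3R(g')\chi\omega+\gamma\sum_{i,\pm}R(t_i^\pm)V(t_i^\pm). \tag{13}$$
For the empirical distribution, (6) and (12) bound the right side by
$$\omega-HD/(16N)+\zeta\le-4\omega .$$
Entering is thus worth at most $-\omega$, and so $\chi=0$.

We have determined all choices outside relays, and the reader's choices at relays. Given these choices, (9) and the remaining Bellman equations define $U$ as the fixed point of a $\gamma$-contraction. This determines the victim's mixed actions at relays. An equilibrium exists [22], so it is unique.

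**The true game.** The profile gives $V(g)=0$. Let the victim deviate to $\chi=1$. The leading terms of (12) cancel within each pair, so (13) gives
$$(1-\gamma^5)V(q)\ge\gamma^4\omega-\zeta\ge\omega/32 .$$
Since $1-\gamma^5\le5/H$, the deviation earns at least $\gamma V(q)\ge\omega H/320=2\epsilon$ from $g$. ∎

**Remark 2.** To give both players two actions in every state, add a second action wherever a player has only one, and subtract $1$ from the reward of a player who uses it. Away from $q$, the new action otherwise copies the old one, so it is strictly dominated.

At $q$, move to $\ominus$ if the victim uses his new action, and to $\bot$ if only the reader uses hers. The victim's new action earns $-H$, whereas his old one earns at least $-\gamma H$, so he never uses it. Then $U(q)=\max\{-1,\gamma\widehat P_qU\}$, which preserves the bound $\|U\|_\infty\le1/8$ in Lemma 5. Hence the reader never uses her new action either, and the proof is unchanged.

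### C.4 Proof of Part (c)

Put $t^2=(S\log(N+1)+\log(Z/\delta))/N$. By (4), with probability at least $1-\delta$, every row satisfies $\big\|\sqrt{\widehat P_z}-\sqrt{P_z}\big\|_2\le t$. Pointwise,
$$\widehat P_z-P_z=2\sqrt{P_z}\Big(\sqrt{\widehat P_z}-\sqrt{P_z}\Big)+\Big(\sqrt{\widehat P_z}-\sqrt{P_z}\Big)^2 .$$
Multiply by $V-P_zV$, sum over states, and apply Cauchy–Schwarz. This shows that $\widehat P$ is $4t^2$-accurate for every $V$ simultaneously. For large enough $C$, we have $4t^2\le\epsilon^2/(900H^3)$. The argument for games in Appendix E, which uses only Lemma 1, finishes the proof. ∎

## D Proof of Theorem 2

### D.1 Proof of Lemma 3

**Part 1.** The function $\log\psi'$ is $1$-Lipschitz. Integrating gives, for all real $g,t$,
$$\psi(g+t)-\psi(g)\le\psi'(g)(e^t-1).$$
Since $0\le f\le1$ and $|\eta|\le1/2$, convexity gives $e^{\eta f}-1\le(e^\eta-1)f\le(\eta+\eta^2)f$. Also $\psi'(G_j)=w_j$. Hence an update increases the potential by at least
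$$\eta(u-v)-\eta^2v\ \ge\ \frac{|\eta||u-v|}2\ \ge\ \frac{(u-v)^2}{8(u+v)}\ \ge\ \frac{(\sqrt u-\sqrt v)^2}8\ \ge\ \frac{\tau^2}8 .$$

**Part 2.** By Part 1, $\Phi_j(G_j)\ge\Phi_j(0)=-1/M\ge-1$. Let $g=\max_sG_j(s)$. Since $\psi\ge-1$, we also have $\Phi_j(G_j)\le g+1-e^g/(MS)$. Thus
$$e^g\le MS(g+2)\le2MSe^{g/2},$$
which gives $g\le\Gamma$. The potential therefore stays in $[-1,\Gamma+1]$, and $T_j\le8(\Gamma+2)/\tau^2<M$.

**Part 3.** For $0\le j\le J$, define
$$f_j=e^{-1}\mathbf 1_B\prod_{i>j}w_i,\qquad Y_j=P^jf_j+\sum_{i>j}\nu_if_i .$$
The pair $(Y_j,Y_{j-1})$ is obtained from the level-$j$ pair $(u,v)$ by adding the same nonnegative number to both entries. That test passed, so $|\sqrt{Y_j}-\sqrt{Y_{j-1}}|\le\tau$. Since $Y_0=Q(B)/e$ and $Y_J=P^J(B)/e$,
$$\big|\sqrt{Q(B)}-\sqrt{P^J(B)}\big|\le\sqrt e\,J\tau .$$
Applying this also to $B=\mathcal S$ gives
$$\Big|\sqrt{\widetilde P(B)}-\sqrt{Q(B)}\Big|=\sqrt{\widetilde P(B)}\;\big|1-\sqrt{Q(\mathcal S)}\big|\le\sqrt e\,J\tau .$$
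Adding the two bounds proves the claim. ∎

By Part 2, there are fewer than $ZJM\le ZN$ rejections. Every run therefore makes at most $ZN+k$ planner calls and at most $K$ tests.

### D.2 Proof of Lemma 4

Fix a row and a level $j\ge2$, and put $\beta=1/(6J\Gamma)$.

**A bound for one function.** We first show that
$$e^{\beta g}+e^{-\beta\psi(g)}\le2\qquad\text{for all }g\le\Gamma. \tag{14}$$
For $g\le0$, write $y=1-e^g=-\psi(g)$. Since $\beta\le1/3$,
$$(1-y)^\beta+e^{\beta y}\le\big(1-\beta y-\tfrac12\beta(1-\beta)y^2\big)+\big(1+\beta y+\beta^2y^2\big)\le2 .$$
For $0\le g\le\Gamma$, we have $\psi(g)\le2g$ and
$$\psi(g)-g\ge\int_0^g\min\{x,1/J\}\,dx\ge\frac{g^2}{2J\Gamma}=3\beta g^2 .$$
So the left side of (14) is at most $2-\beta(\psi(g)-g)+3\beta^2g^2\le2$.

Now fix a function $G\le\Gamma$. By (14) and AM–GM, $(Pe^{\beta G})(Pe^{-\beta\psi(G)})\le1$. The folds are independent, so Markov's inequality gives
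$$\Pr\Big(P^jG-P^{j-1}\psi(G)>\frac{x}{\beta M}\Big)\le e^{-x}. \tag{15}$$

**Counting step sizes.** In a failed test, $d=|\sqrt u-\sqrt v|>\tau$ and $u\le1$. Hence $\sqrt u+\sqrt v\le2+d$, and
$$\frac{|u-v|}{2(u+v)}\ge\frac{d}{2(2+d)}\ge\frac\tau6 .$$
Thus $1/N\le\tau/12\le|\eta|\le1/2$, so $\eta$ belongs to a fixed set of at most $2J$ values.

**Counting possible functions.** Condition on the planner's coins and on all samples except folds $j-1$ and $j$ of this row. Only this row's tests at levels $j-1$, $j$ and $j+1$ read these two folds. Call those tests *hidden*.

A *record* is a list of pairs, each consisting of a serial number in $\{1,\dots,K\}$ and a step size. There are at most $(2JK)^t$ records of length $t$. Given a record, replay the algorithm for at most $K$ tests, as follows:

- Compute each non-hidden test normally.
- Declare a hidden test failed exactly when its serial number is listed, and then use the first step size listed with it.

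The replay never reads the two folds. Its final $G_j$ is therefore a fixed function under our conditioning.

Apply (15) with $x=(t+1)L$ to each record of length $t$ whose final $G_j$ is at most $\Gamma$. The total failure probability is at most
$$\sum_{t\ge0}(2JK)^te^{-(t+1)L}\le2e^{-L}.$$

The record of the hidden tests that actually failed reproduces the actual run. Its length is $t=T_{j-1}+T_j+T_{j+1}$, where $T_{J+1}=0$. Outside the failure event, Lemma 3 gives
$$\frac{T_j\tau^2}8\le\Phi_j(G_j)-\Phi_j(0)\le\frac{(t+1)L}{\beta M}+\frac1M\le\frac{(t+2)L}{\beta M}.$$
Since $\tau^2/8=6L/(\beta M)$, we obtain
$$5T_j\le T_{j-1}+T_{j+1}+2. \tag{16}$$
By a union bound, (16) holds for all rows and all $j\ge2$ with probability at least $1-2ZJe^{-L}$.

**Halving.** We use downward induction, starting from $T_{J+1}=0\le T_J/2$. Suppose $T_{j+1}\le T_j/2$. If $T_j=0$, there is nothing to prove. Otherwise $2\le2T_j$, and (16) gives $\frac52T_j\le T_{j-1}$. Thus $T_j\le T_{j-1}/2$ in both cases.

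Finally, $T_J\le2^{1-J}T_1<M/N\le1$, so $T_J=0$. ∎

### D.3 Completing the Proof

Put $\alpha=4J\tau$ and $\kappa=(4J\alpha)^2$, and define $\iota=\kappa N$. Since $M\ge N/(2J)$, we have $\iota=O(J^6\Gamma L)$, as claimed. If $\alpha>1$, then $\kappa\ge2$ and every model is $\kappa$-accurate. So assume $\alpha\le1$, which implies $\tau\le1$.

**Threshold sets.** Fix a row. Replay the algorithm for at most $K$ tests, with all of this row's level-$J$ tests declared passed. The sets tested in this replay are independent of the row's last fold. By (3), with probability at least $1-2Ke^{-L}$, they all satisfy
$$\big|\sqrt{P^J(B)}-\sqrt{P(B)}\big|\le\sqrt{L/M}.$$
When $T_J=0$, the replay is the actual run. Taking a union bound over rows and using Lemma 4, the total failure probability is at most $2Z(J+K)e^{-L}\le\delta$.

Outside this event, let $V$ be a value function returned at an acceptance. By Lemma 3, in every row and for every threshold set $B$ of $V$,
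$$\Big|\sqrt{\widetilde P(B)}-\sqrt{P(B)}\Big|\le2\sqrt e\,J\tau+\sqrt{L/M}\le\alpha .$$
Consequently
$$|\widetilde P(B)-P(B)|\le2\alpha\sqrt{P(B)}+\alpha^2. \tag{17}$$

**Integration.** Put $\mu=PV$, $\sigma^2=\mathrm{Var}(V)$ and $A=2\|V\|_\infty$. We may assume $A>0$. Pointwise,
$$V-\mu=\int_0^A\big(\mathbf 1\{V\ge\mu+t\}-\mathbf 1\{V\le\mu-t\}\big)\,dt .$$
By (17) and Chebyshev's inequality,
$$|\widetilde PV-PV|\le4\alpha\int_0^A\min\{1,\sigma/t\}\,dt+2\alpha^2A .$$
Replace $\sigma$ by $\sigma'=\max\{\sigma,\alpha A\}\le A$. The integral is then at most
$$\sigma'\big(1+\log(A/\sigma')\big)\le(\sigma+\alpha A)\log(e/\alpha)\le J(\sigma+\alpha A),$$
where we used $\alpha\ge e/N$. Therefore
$$|\widetilde PV-PV|\le4J\alpha\sigma+(4J+2)\alpha^2A\le\sqrt\kappa\,\sigma+\kappa\|V\|_\infty .\qquad∎$$

## E Proof of Corollary 1

We work on the event of Theorem 2, so Lemma 1 applies to every value function returned at an acceptance. A tilde denotes a value computed in the current model.

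**General-sum games.** The planner returns an $(\epsilon/2)$-equilibrium $\pi$ of the model, together with $\widetilde V_i^\pi$ and $\widetilde V_i^{\dagger,\pi}$ for each player $i$. The first function satisfies (2) with equality. The second satisfies (2) for every stationary deviation of player $i$. Hence
$$V_i^{\dagger,\pi}\le\widetilde V_i^{\dagger,\pi}+\epsilon/4\le\widetilde V_i^\pi+3\epsilon/4\le V_i^\pi+\epsilon .$$

**Many constraints.** For $t\in\mathbb R$, put $b(t)=(t,b_1,\dots,b_I)$. For $\lambda$ in the simplex on $\{0,\dots,I\}$, let $\widetilde V_\lambda^*$ be the optimal value function for the reward $\sum_i\lambda_ir_i$. The value vectors of stationary policies at $s_1$ form a convex polytope [23]. The minimax theorem therefore gives
$$F(t):=\max_\pi\min_{0\le i\le I}\big(\widetilde V_i^\pi(s_1)-b_i(t)\big)=\min_\lambda\big(\widetilde V_\lambda^*(s_1)-\langle\lambda,b(t)\rangle\big).$$
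The function $F$ is continuous and nonincreasing, and it tends to $-\infty$.

The planner finds the smallest $t\ge-H$ with $F(t)\le-\epsilon/2$, and optimizers $\pi$ and $\lambda$ for this $t$. It returns $\pi$ with the functions $\widetilde V_0^\pi,\dots,\widetilde V_I^\pi$ and $\widetilde V_\lambda^*$.

Let $\pi^*$ be a stationary optimal policy of the true constrained problem. At acceptance, Lemma 1 applied to $\widetilde V_\lambda^*$ and $\pi^*$ gives
$$\sum_{i=0}^I\lambda_i\big(V_i^{\pi^*}(s_1)-b_i(t)\big)\le F(t)+\epsilon/4<0 .$$
The terms with $i\ge1$ are nonnegative, so $t>V_0^{\pi^*}(s_1)\ge-H$. By continuity and the minimality of $t$, we have $F(t)=-\epsilon/2$. Applying Lemma 1 to each $\widetilde V_i^\pi$ now gives $V_i^\pi(s_1)\ge b_i(t)-3\epsilon/4$ for all $0\le i\le I$. This proves both near-optimality and near-feasibility.

**Adaptive rewards.** Regard the party who chooses the rewards as part of the planner, moving to the next reward after each acceptance. For the current reward, the planner returns an optimal policy $\pi$ of the model and its value function $\widetilde V^*$. This function satisfies (2) for every stationary policy, with equality for $\pi$. Lemma 1 gives
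$$V^*\le\widetilde V^*+\epsilon/4\le V^\pi+\epsilon/2.\qquad∎$$
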